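\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bd{{\bf d}}
\def\be{{\boldsymbol\eta}}
\def\bt{{\boldsymbol\theta}}

\title{A Short Convergence Proof of the Gradient Projection Newton Algorithm for Sparse Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sparse collaborative learning fits two related datasets to one response under two sparsity constraints. Sun, Kong and Zhou proved that their gradient projection Newton algorithm for this model converges to a locally unique minimizer, quadratically for the logistic loss and in finitely many steps for the linear loss. We give a short, self-contained proof. Each iteration is compared with the exact minimizer on its own support. There are finitely many such points, and they eventually stop moving, as in an argument of Cartis and Thompson for iterative hard thresholding. Relative to these points the quadratic estimate holds at every iteration, so convergence and its rate come from one identity. No normal cones, subsequences or external convergence theorems are needed. The proof also doubles the permitted range of the descent parameter and lowers the constant in the rate.
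\end{abstract}

\section{Introduction}

When two kinds of measurements are taken on the same subjects, one would like each of them to predict the response, and the two predictions to agree \cite{GT15}. For data $X\in\R^{n\times p_1}$, $Z\in\R^{n\times p_2}$ and a response $\by\in\R^n$, Sun, Kong and Zhou \cite{SKZ} formulated this task as the sparse collaborative learning (SCL) problem
\begin{equation}\label{SCL}
\begin{aligned}
\min_{\bt=(\bt_1;\bt_2)}~& f(\bt):=\frac1n\Big[a\,\ell(\bt_1;X,\by)+b\,\ell(\bt_2;Z,\by)+\frac c2\|X\bt_1-Z\bt_2\|^2\Big]\\
{\rm s.t.}\quad~&\|\bt_1\|_0\le s_1,\quad \|\bt_2\|_0\le s_2.
\end{aligned}
\end{equation}
Here $a,b,c>0$, $1\le s_j\le p_j$, and $\|\cdot\|_0$ counts nonzero entries. With $\bx_i^\top$ and $\bz_i^\top$ denoting the rows of $X$ and $Z$, and $\phi(t):=\log(1+e^t)$, the loss is one of
\[
\ell_{lin}(\be;X,\by):=\frac12\|\by-X\be\|^2,\qquad
\ell_{log}(\be;X,\by):=\sum_{i=1}^n\big(\phi(\langle\bx_i,\be\rangle)-y_i\langle\bx_i,\be\rangle\big).
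\]
The main result of \cite{SKZ}, stated there as Theorems 4.1 and 4.2, concerns a gradient projection Newton algorithm (GPNA). Suppose that any $s_1+s_2$ columns of $[X~Z]$ are linearly independent. Then the whole sequence of iterates converges to a local minimizer that is unique in a neighborhood. If, in addition, the descent parameter $\sigma$ is less than half of the restricted strong convexity constant $l_f$, then the convergence is quadratic for $\ell_{log}$ and finite for $\ell_{lin}$.

The proof in \cite{SKZ} first characterizes local minimizers through normal cones and relates them to $\alpha$-stationary points. It then shows that the iterates are bounded and that their accumulation points are $\alpha$-stationary and isolated, and applies a lemma of Mor\'e and Sorensen \cite[Lemma 4.10]{MS83}. The rate requires a support identification lemma and an analysis of four cases. Beck and Eldar \cite[Theorem 3.2]{BE13} had argued through accumulation points for iterative hard thresholding (IHT). Zhou \cite{Z22} follows the route of \cite{SKZ} for one sparsity constraint, and the recent Bregman extension \cite{CHLY26} also passes through optimality conditions and accumulation points. Another line of work obtains convergence of related methods from the Kurdyka--\L ojasiewicz property \cite{ABS13,AL22,XTY26}.

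The closest predecessor of our argument is due to Cartis and Thompson \cite[Lemma 3.5]{CT15}. They prove convergence of IHT for least squares by showing that the least squares solutions on the current supports are eventually constant. That device is theirs. It is related to the error bound method of Luo and Tseng \cite{LT93}, and the finiteness behind it is also used in \cite[Lemma 2.1]{BE13}. Their setting has a quadratic loss, one constraint and no Newton step. The contributions of this paper are the following.
\begin{itemize}
\item[I)] We show that comparison with the minimizer on the current support yields both theorems of \cite{SKZ}. One identity, \eqref{key}, gives the convergence of the whole sequence (see Theorem \ref{thm:global}) and a quadratic estimate valid at \emph{every} iteration (see Lemma \ref{lem:rate}). This removes the boundedness argument, the subsequences and the Mor\'e--Sorensen lemma, and the quadratic estimate needs no support identification.
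\item[II)] We replace the optimality theory by one inequality for hard thresholding. Its limit gives the alternative \eqref{alt}, which proves both that the limit is a local minimizer and that the Newton step is eventually tried.
\item[III)] We obtain the rate for all $\sigma<l_f$, with a smaller constant (see Theorem \ref{thm:rate}). An example shows that the threshold $l_f$ cannot be raised in general.
\end{itemize}

Section \ref{sec:pre} bounds the Hessian of $f$, and Section \ref{sec:opt} introduces the subspace minimizers. Section \ref{sec:alg} recalls GPNA and proves the two theorems. Section \ref{sec:con} concludes. The proofs use only calculus and linear algebra; citations in them serve to give credit.

\section{Preliminaries}\label{sec:pre}

Put $p:=p_1+p_2$ and $s:=s_1+s_2$, and let $\Sigma\subseteq\R^p$ be the feasible set of \eqref{SCL}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla_jf$ for the gradient in $\bt_j$, $\Gamma(\bt)$ for the support of $\bt$, and $\bt^\downarrow_i$ for the $i$th largest absolute value of its entries, which is continuous in $\bt$. For an index set $T$, let $\bt_T$ and $A_{TT}$ be the corresponding subvector and principal submatrix, and let $\R^p_T:=\{\bt:\Gamma(\bt)\subseteq T\}$. We call $T$ \emph{admissible} if $\R^p_T\subseteq\Sigma$. The support of any feasible point is admissible.

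The set $\Pi_\Sigma(\be)$ of points of $\Sigma$ nearest to $\be$ is obtained by keeping $s_j$ entries of largest magnitude in each block $\be_j$ and setting the others to zero. No discarded entry exceeds a kept entry of the same block in magnitude. Hence, however ties are broken, $\bu\in\Pi_\Sigma(\be)$ satisfies
\begin{equation}\label{proj}
\bu_{\Gamma(\bu)}=\be_{\Gamma(\bu)},\qquad
\|\bu_j-\be_j\|_\infty\le(\bu_j)^\downarrow_{s_j},\quad j=1,2.
\end{equation}

\begin{definition}[$s$-regularity \cite{BE13}]
A matrix is $s$-regular if every set of $s$ of its columns is linearly independent.
\end{definition}

As in the two theorems of \cite{SKZ}, \emph{we assume from now on that $[X~Z]$ is $s$-regular}. Let
\[
Q(t):=\frac tn\begin{bmatrix}aX^\top X&0\\0&bZ^\top Z\end{bmatrix}+\frac cn\,[X~-\!Z]^\top[X~-\!Z].
\]
Take $(t_0,t_1):=(1,1)$ for $\ell_{lin}$ and $(t_0,t_1):=(0,1/4)$ for $\ell_{log}$. The constants $L_f$ and $l_f$ of \cite{SKZ} are
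\[
L_f:=\lambda_{\max}(Q(t_1)),\qquad l_f:=\min_{1\le|T|\le s}\lambda_{\min}(Q(t_0)_{TT}).
\]
We also set $M_f:=0$ for $\ell_{lin}$ and, for $\ell_{log}$,
\[
M_f:=\frac1{4n}\max\Big\{a\|X\|^2\max_i\|\bx_i\|,~b\|Z\|^2\max_i\|\bz_i\|\Big\}.
\]
The next result is a version of \cite[Propositions 2.1 and 2.2]{SKZ}. It contains all that we use about $f$.

\begin{proposition}\label{prop:H}
We have $l_f>0$, and the following hold for all $\bt,\be\in\R^p$.
\begin{itemize}
\item[1)] $0\preceq\nabla^2f(\bt)\preceq L_fI$, and $\langle\bd,\nabla^2f(\bt)\bd\rangle\ge l_f\|\bd\|^2$ for every $\bd\in\Sigma$.
\item[2)] $\|\nabla^2f(\bt)-\nabla^2f(\be)\|\le M_f\|\bt-\be\|$.
\end{itemize}
\end{proposition}
\begin{proof}
By $s$-regularity, $Q(t_0)_{TT}\succeq Q(0)_{TT}\succ0$ for $1\le|T|\le s$, so $l_f>0$. For $\ell_{lin}$ the Hessian is the constant matrix $Q(1)$, and both claims follow. For $\ell_{log}$,
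\[
\nabla^2f(\bt)=Q(0)+\frac1n\begin{bmatrix}aX^\top D_1X&0\\0&bZ^\top D_2Z\end{bmatrix},
\]
where $D_1$ and $D_2$ are diagonal with entries $\phi''(\langle\bx_i,\bt_1\rangle)$ and $\phi''(\langle\bz_i,\bt_2\rangle)$. Since $0<\phi'<1$, we have $0<\phi''=\phi'(1-\phi')\le1/4$. Thus $Q(0)\preceq\nabla^2f(\bt)\preceq Q(1/4)$, which gives 1). Also $|\phi'''|=\phi''|1-2\phi'|\le1/4$. So replacing $\bt$ by $\be$ changes the $i$th entries of $D_1$ and $D_2$ by at most $\|\bx_i\|\|\bt-\be\|/4$ and $\|\bz_i\|\|\bt-\be\|/4$, which gives 2).
\end{proof}

The averaged Hessian $G(\bt,\be):=\int_0^1\nabla^2f(\be+t(\bt-\be))\,dt$ satisfies
\begin{equation}\label{mean}
\nabla f(\bt)-\nabla f(\be)=G(\bt,\be)(\bt-\be),\qquad
\|\nabla^2f(\bt)-G(\bt,\be)\|\le(M_f/2)\|\bt-\be\|,
\end{equation}
and it inherits the bounds in 1). In particular, $\nabla f$ is $L_f$-Lipschitz. Moreover, if $A$ is a Hessian or an averaged Hessian of $f$ and $T$ is admissible, then the Cauchy--Schwarz inequality gives
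\begin{equation}\label{low}
l_f\|\bd\|\le\|(A\bd)_T\|\qquad\text{for all }\bd\in\R^p_T.
\end{equation}

\section{Optimality Conditions on Subspaces}\label{sec:opt}

The only optimality condition we need is that the gradient along a subspace vanishes at a minimizer on that subspace.

\begin{lemma}\label{lem:W}
For each admissible $T$, the function $f$ has a unique minimizer $\bw=\bw(T)$ on $\R^p_T$, and
\begin{equation}\label{key}
(\nabla f(\bt))_T=\big(G(\bt,\bw)(\bt-\bw)\big)_T\qquad\text{for all }\bt\in\R^p.
\end{equation}
The finite set $W:=\{\bw(T):T\text{ admissible}\}$ contains every local minimizer of \eqref{SCL}, and $f\ge\min_Wf$ on $\Sigma$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:H}, $f$ is strongly convex on $\R^p_T$. So it has a unique minimizer $\bw$ there, and $(\nabla f(\bw))_T=0$. Now \eqref{key} follows from \eqref{mean}. Any $\bt\in\Sigma$ lies in the subspace $\R^p_{\Gamma(\bt)}\subseteq\Sigma$, so $f(\bt)\ge f(\bw(\Gamma(\bt)))$. If $\bt$ is a local minimizer of \eqref{SCL}, then convexity on this subspace gives $\bt=\bw(\Gamma(\bt))$.
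\end{proof}

\section{Gradient Projection Newton Algorithm}\label{sec:alg}

Algorithm \ref{alg} restates GPNA. From $\bt^k$ it computes a projected gradient point $\bu^k$. With $\Gamma_k:=\Gamma(\bu^k)$ and $H^k:=\nabla^2f(\bu^k)$, the Newton point $\bv^k$ is defined by
\begin{equation}\label{newton}
\bv^k\in\R^p_{\Gamma_k},\qquad\big(H^k(\bv^k-\bu^k)\big)_{\Gamma_k}=-(\nabla f(\bu^k))_{\Gamma_k}.
\end{equation}
This square system has a unique solution by \eqref{low}, so $\bv^k$ is defined for every $k$, whether or not the algorithm computes it. The Newton point is tried if
\begin{equation}\label{switch}
\text{for each }j=1,2,\qquad\|\nabla_jf(\bu^k)\|<\epsilon\quad\text{or}\quad\Gamma(\bt_j^k)=\Gamma(\bu_j^k),
\end{equation}
and it is then accepted if
\begin{equation}\label{accept}
f(\bv^k)\le f(\bu^k)-(\sigma/2)\|\bv^k-\bu^k\|^2.
\end{equation}

\begin{algorithm}[!ht]
\caption{GPNA \cite{SKZ}}\label{alg}
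\begin{algorithmic}[1]
\REQUIRE $\bt^0\in\Sigma$, $\sigma>0$, $\epsilon>0$, $\alpha_0\in(0,1]$, $\gamma\in(0,1)$.
\FOR{$k=0,1,2,\ldots$}
\STATE Try $\alpha=\alpha_0,\alpha_0\gamma,\alpha_0\gamma^2,\ldots$, each time choosing $\bu\in\Pi_\Sigma(\bt^k-\alpha\nabla f(\bt^k))$, until $f(\bu)\le f(\bt^k)-(\sigma/2)\|\bu-\bt^k\|^2$.
\STATE Denote the accepted step size by $\tau_k$ and the accepted point by $\bu^k$.
\STATE Set $\bt^{k+1}=\bv^k$ if \eqref{switch} and \eqref{accept} hold, and $\bt^{k+1}=\bu^k$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The four switching conditions listed in \cite{SKZ} are the four ways of satisfying \eqref{switch}. The convergence theorems concern the infinite sequence, so the halting test is omitted. Taking $\bt^0\in\Sigma$ loses nothing: if the first line search ends from an infeasible start, then $\bt^1\in\Sigma$ and we may begin there.
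\end{remark}

Throughout the analysis, iteration $k$ is compared with the point
\[
\bw^k:=\bw(\Gamma_k)\in W.
\]
The points $\bu^k$, $\bv^k$ and $\bw^k$ all lie in $\R^p_{\Gamma_k}\subseteq\Sigma$ (and are zero if $\Gamma_k$ is empty). By \eqref{proj},
\begin{equation}\label{grad}
\bu^k_{\Gamma_k}=\bt^k_{\Gamma_k}-\tau_k(\nabla f(\bt^k))_{\Gamma_k}.
\end{equation}

\subsection{Global convergence}

Let $\underline\alpha:=\min\{\alpha_0,\gamma/(\sigma+L_f)\}$. The first two parts of the next lemma are the usual descent argument \cite{BE13,SKZ}.

\begin{lemma}\label{lem:descent}
GPNA has the following properties.
\begin{itemize}
\item[1)] Every line search ends, and $\underline\alpha\le\tau_k\le1$.
\item[2)] $\bu^k-\bt^k\to0$ and $\bt^{k+1}-\bu^k\to0$.
\item[3)] $\bu^k-\bw^k\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
1) Let $\bt^k+\bd\in\Pi_\Sigma(\bt^k-\alpha\nabla f(\bt^k))$. Since $\bt^k\in\Sigma$, we have $\|\bd+\alpha\nabla f(\bt^k)\|\le\|\alpha\nabla f(\bt^k)\|$, that is, $\langle\nabla f(\bt^k),\bd\rangle\le-\|\bd\|^2/(2\alpha)$. Taylor's formula then gives
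\[
f(\bt^k+\bd)\le f(\bt^k)-\tfrac12(1/\alpha-L_f)\|\bd\|^2.
\]
Hence every trial $\alpha\le1/(\sigma+L_f)$ succeeds, and the claim follows.

2) Whichever point is taken as $\bt^{k+1}$,
\[
(\sigma/2)\big(\|\bu^k-\bt^k\|^2+\|\bt^{k+1}-\bu^k\|^2\big)\le f(\bt^k)-f(\bt^{k+1}).
\]
The right-hand sides sum to at most $f(\bt^0)-\min_Wf$, so they tend to zero.

3) We have
\begin{align*}
l_f\|\bu^k-\bw^k\|&\le\|(\nabla f(\bu^k))_{\Gamma_k}\|&&\text{(by \eqref{low} and \eqref{key})}\\
&\le\|(\nabla f(\bt^k))_{\Gamma_k}\|+L_f\|\bu^k-\bt^k\|\\
&\le(1/\underline\alpha+L_f)\|\bu^k-\bt^k\|,&&\text{(by \eqref{grad} and part 1)}
\end{align*}
and the last expression tends to zero by 2).
\end{proof}

\begin{theorem}\label{thm:global}
Let $[X~Z]$ be $s$-regular and let $\sigma>0$ be arbitrary. Then $\{\bt^k\}$ and $\{\bu^k\}$ converge to one point $\bt^*\in\Sigma$, and $\bw^k=\bt^*$ for all large $k$. Moreover, $\bt^*$ has a neighborhood $U$ in which it is the only local minimizer of \eqref{SCL}, and
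\begin{equation}\label{growth}
f(\bt)\ge f(\bt^*)+(l_f/2)\|\bt-\bt^*\|^2\qquad\text{for all }\bt\in\Sigma\cap U.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:descent}, the distances between neighbors in the list $\bw^k,\bu^k,\bt^{k+1},\bu^{k+1},\bw^{k+1}$ tend to zero, so $\bw^{k+1}-\bw^k\to0$. Since $W$ is finite, $\bw^k$ equals a fixed $\bt^*\in W$ for all large $k$. Hence $\bu^k\to\bt^*$ and $\bt^k\to\bt^*$.

Next, \eqref{proj} with $\be=\bt^k-\tau_k\nabla f(\bt^k)$ gives, for $j=1,2$,
\[
\underline\alpha\,\|\nabla_jf(\bt^k)\|_\infty\le\|\bt^k_j-\be_j\|_\infty\le\|\bt^k-\bu^k\|+(\bu_j^k)^\downarrow_{s_j}.
\]
In the limit, $\underline\alpha\,\|\nabla_jf(\bt^*)\|_\infty\le(\bt_j^*)^\downarrow_{s_j}$. So $\nabla_jf(\bt^*)=0$ unless $\bt_j^*$ has $s_j$ nonzero entries.

Choose a neighborhood $U$ of $\bt^*$ such that $U\cap W=\{\bt^*\}$ and $\Gamma(\bt^*)\subseteq\Gamma(\bt)$ for all $\bt\in U$. A feasible block has no room for more than $s_j$ nonzero entries. Therefore, for each $j$,
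\begin{equation}\label{alt}
\nabla_jf(\bt^*)=0\qquad\text{or}\qquad\Gamma(\bt_j)=\Gamma(\bt_j^*)\ \text{ for all }\bt\in\Sigma\cap U.
\end{equation}
Let $\bt\in\Sigma\cap U$. Because $\bt^*\in W$, the gradient $\nabla f(\bt^*)$ vanishes on $\Gamma(\bt^*)$, so either alternative gives $\langle\nabla_jf(\bt^*),\bt_j-\bt_j^*\rangle=0$. Also $\bt-\bt^*\in\R^p_{\Gamma(\bt)}\subseteq\Sigma$. Taylor's formula and Proposition \ref{prop:H} now yield \eqref{growth}. By Lemma \ref{lem:W}, $U$ contains no other local minimizer.
\end{proof}

\subsection{Convergence rate}

Set
\[
K:=\frac{M_f}{2l_f}\big(\max\{1,L_f-1\}\big)^2.
\]
The next lemma combines the classical Newton estimate \cite[Theorem 3.5]{NW06} with a bound for the gradient step. Since errors are measured from $\bw^k$, it holds from the first iteration on.

\begin{lemma}\label{lem:rate}
For every $k\ge0$, we have $\|\bv^k-\bw^k\|\le K\|\bt^k-\bw^k\|^2$.
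\end{lemma}
\begin{proof}
Drop the index $k$. Substituting \eqref{key} into \eqref{grad} and into \eqref{newton} gives
\begin{align*}
(\bu-\bw)_\Gamma&=\big([I-\tau G(\bt,\bw)](\bt-\bw)\big)_\Gamma,\\
\big(H(\bv-\bw)\big)_\Gamma&=\big([H-G(\bu,\bw)](\bu-\bw)\big)_\Gamma.
\end{align*}
The symmetric matrix $I-\tau G(\bt,\bw)$ has its eigenvalues in $[1-L_f,1]$, and $\bu-\bw\in\R^p_\Gamma$. So the first line gives $\|\bu-\bw\|\le\max\{1,L_f-1\}\|\bt-\bw\|$. By \eqref{low} and \eqref{mean}, the second gives $l_f\|\bv-\bw\|\le(M_f/2)\|\bu-\bw\|^2$. Together these prove the claim.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $[X~Z]$ be $s$-regular, let $\sigma\in(0,l_f)$, and let $\bt^*$ be the limit of $\{\bt^k\}$. For all large $k$ the Newton step is taken, and
\[
\begin{array}{ll}
\|\bt^{k+1}-\bt^*\|\le K\|\bt^k-\bt^*\|^2,&\quad\text{if }\ell=\ell_{log},\\[3pt]
\bt^{k+1}=\bt^*,&\quad\text{if }\ell=\ell_{lin}.
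\end{array}
\]
\end{theorem}
\begin{proof}
For large $k$ we have $\bw^k=\bt^*$, so Lemma \ref{lem:rate} reads $\|\bv^k-\bt^*\|\le K\|\bt^k-\bt^*\|^2$, where $K=0$ for $\ell_{lin}$. It remains to check that \eqref{switch} and \eqref{accept} hold for large $k$, so that $\bt^{k+1}=\bv^k$.

Condition \eqref{switch} follows from \eqref{alt}, because the feasible points $\bt^k$ and $\bu^k$ tend to $\bt^*$. For \eqref{accept}, put $\bd^k:=\bv^k-\bu^k\in\R^p_{\Gamma_k}$. Both $\bv^k$ and $\bu^k$ tend to $\bt^*$, so $\bd^k\to0$. By \eqref{newton}, $\langle\nabla f(\bu^k),\bd^k\rangle=-\langle\bd^k,H^k\bd^k\rangle$. Taylor's formula and Proposition \ref{prop:H} therefore give
\[
f(\bv^k)-f(\bu^k)\le-\frac12\langle\bd^k,H^k\bd^k\rangle+\frac{M_f}6\|\bd^k\|^3
\le-\frac12\Big(l_f-\frac{M_f}3\|\bd^k\|\Big)\|\bd^k\|^2.
\]
Since $\sigma<l_f$, this implies \eqref{accept} for large $k$.
\end{proof}

\begin{remark}
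We compare the results with those of \cite{SKZ}.
\begin{itemize}
\item Theorem \ref{thm:global} contains \cite[Theorem 4.1]{SKZ}, where uniqueness is also meant locally. In \cite[Theorem 4.2]{SKZ} it is assumed that $\sigma<l_f/2$, and the rate constant is $(1+L_f)^2C_f/(2l_f)$ with
\[
C_f=\frac{3\sqrt2}n\max\Big\{a\|X\|^2\max_i\|\bx_i\|_1,~b\|Z\|^2\max_i\|\bz_i\|_1\Big\}\ge12\sqrt2\,M_f.
\]
This constant exceeds $K$, so Theorem \ref{thm:rate} contains that theorem too.

\item Theorem \ref{thm:rate} can fail for any $\sigma>l_f$. Take $\ell=\ell_{lin}$, $[X~Z]=I$, $\by=0$ and $a=b=c=n/4$. Then $f(\bt)=\|\bt\|^2/4$, $l_f=1/2$ and $\bt^*=0$. We have $\bu^k=(1-\tau_k/2)\bt^k$ and $\bv^k=0$. If $\sigma>1/2$ and $\bt^0\ne0$, then \eqref{accept} always fails and $\|\bt^{k+1}\|\ge\|\bt^k\|/2>0$ for every $k$.

\item Regularity was used only to obtain a positive $l_f$ in Proposition \ref{prop:H}, and only directions in $\Sigma$ occur there. One may thus define $l_f$ by a minimum over nonempty admissible sets. For $\ell_{lin}$ it is then enough that $X$ is $s_1$-regular and $Z$ is $s_2$-regular, by the first term of $Q(1)$. In particular, the two datasets may share columns.
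\end{itemize}
\end{remark}

\section{Conclusions and Future work}\label{sec:con}

The convergence of GPNA rests on two facts. The Newton point is always quadratically close to the minimizer on the current support, and that minimizer changes only finitely often. The proof treats the blocks one at a time and uses $f$ only through Proposition \ref{prop:H}, so it applies to any number of blocks and to any objective with the same Hessian bounds. The time at which the minimizer stops changing is controlled here only through the gaps between points of $W$. It would be useful to find conditions on the data under which this time is small.

\end{document}
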